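# Slower than the quartic root: exact rates for linear dynamic panel data models with predetermined regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the short first-order panel autoregression, the robust moment conditions of Bun and Kleibergen (2022) locate an autoregressive parameter near one to within $N^{-1/2}$ or $N^{-1/4}$. We show that this guarantee does not extend to models with predetermined regressors, when the regressor process and the time profile of the error variances are unrestricted. For any number $k$ of regressors and any fixed $T\ge k+4$, we construct a Gaussian random walk design with time-varying variances in which all coefficients are globally identified. The best rate at which a uniformly valid confidence set for the autoregressive parameter can shrink in this design is exactly $N^{-1/2^{k+2}}$. The lower bound covers all procedures and comes with an attained power envelope. It persists under mean stationarity if the conditional variance of the initial observation grows faster than $N$. With one regressor, $N^{-1/8}$ is the slowest rate possible at any fixed distribution with finite fourth moments at which the robust moments identify the coefficients. With more regressors we bound the slowest rate but do not determine it.

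JEL codes: C12, C13, C23

## 1 Introduction

Short dynamic panels are usually analyzed with the difference (Dif) moments of Arellano and Bond (1991). These are combined with the non-linear moments of Ahn and Schmidt (1995), giving the AS moments, or with the level moments of Arellano and Bover (1995) and Blundell and Bond (1998), giving the system (Sys) moments. For persistent data with a large initial variance, Bun and Kleibergen (2022), henceforth BK, show that identification rests on a set of robust moments that involve only differenced data. These moments detect deviations of order $N^{-1/2}$ if the error variances change over time and of order $N^{-1/4}$ if they do not.

The quartic root also governs likelihood estimators, see Kruiniger (2013) and Ahn and Thomas (2023), and it remains in place with strictly exogenous covariates, see Kruiniger (2026). It is the rate of second order identification, see Dovonon et al. (2020). Alvarez and Arellano (2022) and Sentana (2024) study the associated multiple solutions. For models with predetermined regressors, Hayakawa and Yamagata (2026) give conditions for local identification and Andrews et al. (2026) construct uniformly valid confidence intervals. To our knowledge, no optimal rate slower than the quartic root has been established at a fixed, identified distribution in these models.

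BK leave two questions open. Their optimality result compares tests built from weighted averages of moments, so it does not bound what other tests can do. They also name models with further endogenous regressors as a topic for future research. We derive a bound for all tests and use it to show that the extension fails already for predetermined regressors.

The simplest example has one regressor $x$, a Gaussian random walk whose innovation variance grows linearly over time. The outcome $y$ is the sum of $x$ and an independent homoskedastic Gaussian random walk. Both coefficients are globally identified when $T\ge5$. If the coefficient on lagged $x$ is known to be zero, the autoregressive parameter can be located to within $N^{-1/2}$. If it is unknown, no procedure that allows for time series heteroskedasticity and an unrestricted regressor process can do better than $N^{-1/8}$, however large the fixed $T$ is.

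Each further regressor can halve the exponent again, giving $N^{-1/2^{k+2}}$ for $T\ge k+4$. Even if the errors are in fact iid, the rate can be $N^{-1/2^{k+1}}$. Time variation in the second moments of the differenced data is necessary for these results.

The mechanism is a chain of quadratic equations in which each unknown is proportional to the square of the preceding one. This chain is a classical extremal example for Łojasiewicz inequalities, see Kollár (1999, Example 1). The connection between high order degeneracy and slow rates is also familiar, see Rotnitzky et al. (2000) and, for mixtures, Ho and Nguyen (2016). Our contribution is to generate the chain inside the standard panel model, and to prove that no other feature of the data can compensate for it.

Section 2 sets out the model. Section 3 gives a representation theorem and the power envelope. Section 4 contains the examples and the upper bounds, and Section 5 concludes. All proofs are in the Appendix. We write $|\cdot|$ for the Euclidean norm, $e=(1,0,\dots,0)'$, $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$, with $\alpha<1/2$. Limits are taken as $N\to\infty$ with $T\ge4$ and $k$ fixed.

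## 2 Identification robust inference with predetermined regressors

### 2.1 Model and moment conditions

We observe $z_{it}=(y_{it},x_{it}')'\in\mathbb R^{k+1}$, $t=1,\dots,T$, for $N$ independent and identically distributed individuals. Dropping the index $i$, the model is

$$y_t=c+\theta y_{t-1}+\beta'x_{t-1}+u_t,\qquad t=2,\dots,T,\tag{1}$$

$$E[u_t]=0,\qquad E[u_tc]=0,\qquad E[u_tz_s]=0\quad(s<t).\tag{2}$$

The regressor $x_{t-1}$ is thus predetermined. The errors are serially uncorrelated because $u_s$ is linear in $(c,z_{s-1},z_s)$. Conditions (2) yield the AS moments. The Sys moments require in addition the mean stationarity condition

$$E[c\,\Delta z_t]=0,\qquad t=2,\dots,T.\tag{3}$$

We use the parameter $a=(a_0,a_1,\dots,a_k)'=(1-\theta,-\beta')'$, so that (1) reads $\Delta y_t+a'z_{t-1}=c+u_t$. The robust moment vector $g(a)$ stacks

$$\Delta z_s\,(\Delta y_t-\Delta y_{t-1}+a'\Delta z_{t-1}),\qquad 2\le s\le t-2,\quad t\le T,\tag{4}$$

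$$(\Delta y_{t+2}+a'\Delta z_{t+1}+a'\Delta z_t)(\Delta y_{t+1}-\Delta y_t+a'\Delta z_t),\qquad 2\le t\le T-2.\tag{5}$$

At the true value these equal $\Delta z_s\Delta u_t$ and $(c+u_{t+2}-a'z_{t-1})\Delta u_{t+1}$, which have mean zero by (2). For $k=0$ and $T=4$ they are the robust AS moments of BK. We write $\mu(a)=E[g(a)]$.

### 2.2 Valid tests and confidence sets

Let $\mathcal M(a)$ be the set of mean zero Gaussian laws of $(c,z_1,\dots,z_T)$ that satisfy the maintained conditions with parameter $a$. These conditions are either (1)–(2) or (1)–(3). The parameter space $\mathcal A$ is a compact neighborhood of $a=0$.

A sequence of tests of $a=a^N$ is *valid* if its largest rejection probability over $\mathcal M(a^N)$ is at most $\alpha+o(1)$. A confidence set for $\theta$ is *valid* if its smallest coverage probability over all $\mathcal M(a)$, $a\in\mathcal A$, is at least $1-\alpha+o(1)$. Asking for validity only under normality strengthens the lower bounds. They carry over to every larger model, including those with endogenous regressors.

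We say that $\theta$ has **exact rate** $\epsilon_N$ at a data generating process (DGP) $P_0$ if two conditions hold.

1. For every $\eta>0$ there is a $\tau>0$ such that each valid confidence set $CS$ satisfies $\liminf P_0(\operatorname{diam}CS\ge\tau\epsilon_N)\ge1-2\alpha-\eta$.
2. Some valid confidence set has diameter $O_p(\epsilon_N)$ under $P_0$.

For the second condition we use the GMM Anderson–Rubin statistic of Stock and Wright (2000). With $\bar g(a)$ and $\hat V(a)$ the sample mean and covariance matrix of $g(a)$, and $0/0=0$, let

$$AR(a)=\sup_w\frac{N(w'\bar g(a))^2}{w'\hat V(a)w},\qquad CS_{AR}=\{a\in\mathcal A:AR(a)\le\chi^2_{1-\alpha}(\dim g)\}.$$

The projection of $CS_{AR}$ on $\theta$ is valid by Lemma 1 in the Appendix.

## 3 Information in the robust moments

We study DGPs in which the outcome and the regressors are random walks.

**Assumption 1.** *Under $P_0$, $\theta=1$, $\beta=0$ and $c=0$. The vectors $z_1\sim N(0,\Omega_N)$ and $\Delta z_t\sim N(0,\Sigma_t)$, $t=2,\dots,T$, are independent. All covariance matrices are positive definite and the $\Sigma_t$ do not depend on $N$.*

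**Assumption 2.** *One of the following holds.*

**a.** *The maintained conditions are (1)–(2), and $\Omega_N$ is arbitrary.*

**b.** *The maintained conditions are (1)–(3), and $h_N\sqrt N\to0$, where $h_N^2=e'\Omega_N^{-1}e=1/\operatorname{var}(y_1\mid x_1)$.*

Assumption 2b is the large initial variance sequence of BK. Under Assumption 1, the linear moments (4) have mean zero for every $a$. Multiplying out (5) shows that its mean is

$$F_t(a)=a'\Sigma_ta+e'(\Sigma_{t+1}-\Sigma_t)a,\qquad t=2,\dots,T-2.\tag{6}$$

The next assumption describes a curve along which $F=(F_2,\dots,F_{T-2})'$ is flat.

**Assumption 3.** *There are a constant $L>1$, a vector $f\neq0$ and a curve $a(r)$ such that, as $r\downarrow0$,*

$$a(r)=r\bar a+o(r),\qquad F(a(r))=r^Lf+o(r^L),$$

*where $e'\bar a=1$ and $e'\Sigma_2\bar a>0$.*

For a constant $\tau>0$, we consider the hypothesized values $a^N=a(r_N)$ with $r_N=\tau N^{-1/(2L)}$. Their autoregressive parameter is $\theta_N=1-r_N(1+o(1))$. Put

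$$\sigma_t^2=e'\Sigma_te,\qquad p_t=\Sigma_te/\sigma_t^2,\qquad \omega_s=\sigma_s^{-2}\sum_{t=s+1}^T\sigma_t^{-2},$$

and define

$$\delta=\min\Big\{\sum_{s=2}^{T-1}\omega_s\lambda_s^2:\ \lambda_s-\lambda_{s+1}=f_s,\ s=2,\dots,T-2\Big\}>0.\tag{7}$$

From now on $\lambda$ denotes the minimizer.

**Theorem 1 (Representation Theorem).** *Under Assumptions 1–3, for large $N$ there is a law $P_N\in\mathcal M(a^N)$ under which $\operatorname{var}(z_1)=\Omega_N$, $\operatorname{var}(\Delta z_t)=\Sigma_t$ and*

$$\operatorname{cov}(\Delta z_t,\Delta z_s)=\frac{\tau^L}{\sqrt N}(\lambda_s+o(1))\,p_tp_s',\qquad s<t.$$

*Under Assumption 2a, $\operatorname{cov}(z_1,\Delta z_t)=0$. Under Assumption 2b, this covariance is $e$ times a bounded row vector.*

**Proof.** See the Appendix. ∎

Theorem 1 converts a statement about particular moments into one about the whole distribution. When the robust moments are violated by only $O(N^{-1/2})$ at $a^N$, there is a DGP with parameter $a^N$ that is contiguous to $P_0$. This leads to a bound for all tests.

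**Theorem 2.** *Under Assumptions 1–3, every valid sequence of tests of $H_0:a=a^N$ satisfies*

$$\limsup P_0(\text{reject})\le\Phi(\tau^L\sqrt\delta-z_\alpha).\tag{8}$$

*A valid one-sided $t$-test based on a fixed linear combination of the robust moments attains the bound. Its weights depend on $f$ and the $\Sigma_t$.*

**Proof.** See the Appendix. ∎

For example, take $k=0$ and $\sigma_t^2=\sigma^2$, the homoskedastic case of BK. Then $a(r)=r$, $L=2$ and $f_s=\sigma^2$, and (7) gives

$$\delta=\min_m\sum_{s=2}^{T-1}(T-s)(s-m)^2=\frac{T(T-1)(T-2)(T-3)}{36}.\tag{9}$$

No test, whether based on moments or not, therefore improves on their quartic root.

**Corollary 1.** *Under Assumptions 1–3, every valid confidence set $CS$ and every estimator $\hat\theta$ satisfy*

$$\liminf P_0(1\in CS\text{ and }\theta_N\in CS)\ge\Phi(z_\alpha-\tau^L\sqrt\delta)-\alpha,$$

$$\liminf\max_{P\in\{P_0,P_N\}}P\big(|\hat\theta-\theta(P)|\ge(1-\theta_N)/2\big)\ge\Phi(-\tau^L\sqrt\delta/2).$$

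As $\tau\downarrow0$, the first bound tends to $1-2\alpha$. This is the first condition for the exact rate $N^{-1/(2L)}$.

## 4 Exact convergence rates

### 4.1 Order of identification

Let a polynomial map $G$ have an isolated real zero $a^\circ$. The function $r\mapsto\min_{|a-a^\circ|=r}|G(a)|$ is semialgebraic and positive for small $r$. It is therefore asymptotic to a positive multiple of $r^L$ for some rational $L\ge1$, see Bochnak et al. (1998). We call $L$, the Łojasiewicz exponent, the *order* of the zero.

**Theorem 3.** *Let (1)–(2) hold with true value $a^\circ\in\mathcal A$. Let the differenced data have a fixed, not necessarily Gaussian, distribution with finite fourth moments. Suppose that $a^\circ$ is an isolated zero of $\mu$ of order $L$ and its only zero in $\mathcal A$. Then*

$$\sup_{a\in CS_{AR}}|a-a^\circ|=O_p(N^{-1/(2L)}).$$

*Any minimizer of $|\bar g(a)|$ over $\mathcal A$ converges at the same rate.*

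**Proof.** See the Appendix. ∎

Under Assumptions 1 and 2, the exact rate is thus $N^{-1/(2L)}$ whenever Assumption 3 holds and $|a|^L\le C|F(a)|$ on $\mathcal A$.

### 4.2 Designs with a high order of identification

Both designs below satisfy Assumption 1, so only the increments need to be specified.

**DGP 1.** Fix $\gamma>0$. Let $\xi_{tj}$, $j=0,\dots,k$, be independent normal variables with mean zero and variances

$$\nu_{tj}=\sum_{l=0}^{j}\binom{t-2}{l}\gamma^l.$$

Set $\Delta x_t=(\xi_{t1},\dots,\xi_{tk})'$ and $\Delta y_t=\xi_{t0}+\dots+\xi_{tk}$.

The outcome is a sum of $k+1$ permanent components, of which $k$ are observed. Their innovation variances are constant, linear, quadratic and so on in $t$. A small $\gamma$ makes the heteroskedasticity arbitrarily mild.

**DGP 2.** For $k\ge1$, and with $a_{k+1}=0$, define $\Sigma_t$ by

$$a'\Sigma_ta=a_0^2-a_1^2+\sum_{j=1}^k(1+j)^t\,(Ma_j^2+2a_0a_{j+1}),$$

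where $M$ is large enough for $\Sigma_2,\dots,\Sigma_T$ to be positive definite.

In DGP 2, $\sigma_t^2=1$. The errors are iid standard normal and $y$ is the homoskedastic random walk studied by BK.

**Theorem 4.** *Let Assumption 2 hold and $T\ge k+4$. In DGPs 1 and 2, $a=0$ is the only zero of $\mu$ in $\mathbb R^{k+1}$, so $(\theta,\beta)$ is globally identified.*

**1.** *In DGP 1, the zero has order $L=2^{k+1}$ and $\theta$ has exact rate $N^{-1/2^{k+2}}$.*

**2.** *In DGP 2, the zero has order $L=2^{k}$ and $\theta$ has exact rate $N^{-1/2^{k+1}}$.*

*Assumption 3 holds with these values of $L$. In DGP 1, $f_t=\gamma^{2-L}\nu_{tk}$.*

**Proof.** See the Appendix. ∎

The first part rests on one identity. With $b_0=1-\theta$, $b_j=1-\theta-\beta_j$ for $1\le j\le k$, and $b_{k+1}=0$,

$$F_t(a)=\sum_{j=0}^k\nu_{tj}\,(b_j^2+\gamma b_{j+1}).\tag{10}$$

Every period delivers a combination of the same $k+1$ equations, which is why extra periods do not improve the rate. The first $k$ equations can be solved exactly for any value of $1-\theta$. The last one is then violated by a multiple of $(1-\theta)^{2^{k+1}}$.

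To gauge the magnitudes, take $T=5$, $\alpha=0.05$ and a hypothesized value $\theta=0.9$. Without regressors and under homoskedasticity, (9) gives $\delta=10/3$, and the asymptotic envelope (8) reaches one half at $N\approx8{,}100$. In DGP 1 with $k=\gamma=1$, we have $\sigma_t^2=t$, $f=(1,2)'$ and $\delta=159/355$. The envelope then reaches one half at $N\approx6\times10^8$.

The regressors in DGP 1 have zero coefficients. If this were known, the moments would be $F_t=a_0(\sigma_{t+1}^2-\sigma_t^2)+a_0^2\sigma_t^2$. For $k\ge1$ these have a zero of order one, which is the favorable heteroskedastic case of BK. The entire loss thus comes from having to estimate $\beta$.

Like exact homoskedasticity, the two designs are special. The loss nevertheless extends to every sequence of DGPs that is mutually contiguous with $P_0$, including the laws $P_N$, which have $\theta<1$. Along such sequences, valid confidence sets are at least of the stated order of width with probability bounded away from zero.

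### 4.3 Largest order of identification

We next ask whether a distribution identified by the robust moments can be worse than DGP 1.

**Theorem 5.** *Let (1)–(2) hold with finite second moments, and let the true value be an isolated real zero of $\mu$ of order $L$.*

**1.** *If $T=4$, or if $E[\Delta z_t\Delta z_s']$ depends only on $t-s$, then $L\le2$.*

**2.** *If $k\le1$, or if the zero is also isolated in $\mathbb C^{k+1}$, then $L\le2^{k+1}$.*

**3.** *In all cases, $L\le(3^{k+1}+1)/2$.*

**Proof.** See the Appendix. ∎

Under the conditions of Theorem 3, part 1 shows that the quartic root guarantee does extend to any number of regressors if the differenced data are covariance stationary. Part 2 shows that $N^{-1/8}$ is the worst rate with one regressor. By (10), the zero in DGP 1 is isolated in $\mathbb C^{k+1}$, so for every $k$ that design is the worst among those with this property.

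For $k\ge2$ a gap remains between $2^{k+1}$ and the bound in part 3. Our last result shows that the panel structure cannot do much to close it.

**Theorem 6.** *Let $G:\mathbb R^n\to\mathbb R^J$ be any polynomial map of degree at most two with an isolated zero of order $L>1$ at the origin. There are matrices $\Sigma_t$, with $k=n+1$ and $T=J+5$, for which $a=0$ is an isolated zero of $F$ of order $L$. Under Assumptions 1 and 2, and for small enough $\mathcal A$, $\theta$ then has exact rate $N^{-1/(2L)}$.*

**Proof.** See the Appendix. ∎

The largest order with $k\ge2$ regressors therefore lies between the largest orders of real quadratic systems in $k-1$ and in $k+1$ unknowns. We do not determine these algebraic constants.

## 5 Conclusions

In the Gaussian random walk designs studied here, the robust moments lose no information, since a linear combination of them attains the power envelope over all valid tests. With predetermined regressors, however, that information can be very small. The coefficients can be globally identified while the optimal rate is $N^{-1/2^{k+2}}$, for any fixed $T\ge k+4$. Mean stationarity does not help if the initial variance is large.

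A quartic root guarantee for such models therefore needs a further restriction, such as covariance stationarity of the differenced data. Without one, a wide identification robust confidence set need not indicate an inefficient test or a failure of identification.

## Appendix. Proofs

Throughout, $C$ denotes a finite constant that may change between occurrences.

**Lemma 1.** *Along any sequence of values $a^N$ and laws in $\mathcal M(a^N)$, each of the following events has probability at most $\alpha+o(1)$:*

$$AR(a^N)>\chi^2_{1-\alpha}(\dim g),\qquad \sqrt N\,w'\bar g(a^N)>z_\alpha\,(w'\hat V(a^N)w)^{1/2},$$

*where $w$ is any fixed vector.*

**Proof.** Every linear combination of $g(a^N)$ is a mean zero quadratic form in a centered Gaussian vector. It is a weighted sum of independent centered $\chi^2(1)$ variables, so its fourth moment is at most 15 times its squared variance.

Pass to a subsequence on which $\operatorname{var}g(a^N)$ has constant rank $\rho$. If $\rho=0$, neither event occurs. Otherwise $g(a^N)$ is almost surely an injective linear transformation of a $\rho$-vector with mean zero, identity covariance matrix and bounded fourth moments. The statistic $AR$ is invariant to this transformation. The Lyapunov central limit theorem and Chebyshev's inequality give $AR\to_d\chi^2(\rho)$, with $\rho\le\dim g$. The same argument applies to the scalar $w'g(a^N)$. ∎

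**Lemma 2.** *Let $X_1,\dots,X_N$ be iid $N(0,I)$ under $P_0$ and iid $N(0,I+H_N)$ under $P_N$. Suppose that $\sqrt NH_N\to H$ and $D=\frac12\operatorname{tr}H^2>0$. The log likelihood ratio of $P_N$ to $P_0$ then converges to $N(-D/2,D)$ under $P_0$ and to $N(D/2,D)$ under $P_N$.*

**Proof.** The log likelihood ratio is

$$-\frac N2\log\det(I+H_N)+\frac12\sum_{i=1}^NX_i'\big[I-(I+H_N)^{-1}\big]X_i.$$

Expanding to second order in $H_N$, its mean under $P_0$ is $-\frac N4\operatorname{tr}H_N^2+o(1)$ and its variance is $\frac N2\operatorname{tr}H_N^2+o(1)$. The Lyapunov theorem gives the first limit. Le Cam's first and third lemmas give mutual contiguity and the second limit. ∎

**Proof of Theorem 1.** Write $a=a^N$, $\varepsilon_t=\Delta z_t$ and $\pi_t=a'p_t$. Note that $e'p_t=1$, $\pi_t\to0$ and $N^{-1/2}=o(r_N)$.

*Step 1: covariances.* Set $\lambda_2^N=\tau^LN^{-1/2}\lambda_2$ and

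$$\lambda_{t+1}^N=(1-\pi_t)\lambda_t^N-F_t(a),\qquad t=2,\dots,T-2.\tag{11}$$

For $t=2,\dots,T-1$, define recursively

$$\kappa_{t+1,s}=(1-\pi_t)\kappa_{ts}\quad(2\le s<t),\qquad \kappa_{t+1,t}=\lambda_t^N-\sum_{l=2}^{t-1}\pi_l\kappa_{tl}.\tag{12}$$

Since $\sqrt NF(a)\to\tau^Lf$, induction shows that $\lambda_s^N$ and $\kappa_{ts}$ both equal $\tau^LN^{-1/2}(\lambda_s+o(1))$. Further define

$$m_t=\Sigma_ta+\lambda_t^Np_t\quad(2\le t\le T-1),\qquad m_T=p_T\,(e-a)'m_{T-1}.$$

Let $(\varepsilon_2,\dots,\varepsilon_T,v)$, with $v$ scalar, be mean zero Gaussian with

$$\operatorname{var}(\varepsilon_t)=\Sigma_t,\quad\operatorname{cov}(\varepsilon_t,\varepsilon_s)=\kappa_{ts}p_tp_s'\ \ (s<t),\quad\operatorname{cov}(\varepsilon_t,v)=m_t,\quad\operatorname{var}(v)=e'm_2.$$

This covariance matrix is positive definite for large $N$. Indeed, its $\varepsilon$-block converges to $\operatorname{diag}(\Sigma_2,\dots,\Sigma_T)$ and $m_t=O(r_N)$. The Schur complement of that block is therefore

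$$e'm_2-O(r_N^2)=r_N\,(e'\Sigma_2\bar a+o(1))>0.$$

*Step 2: errors.* Define $u_t=e'\varepsilon_t+a'\sum_{l=2}^{t-1}\varepsilon_l-v$, so that

$$u_{t+1}-u_t=e'\varepsilon_{t+1}-(e-a)'\varepsilon_t.$$

We have $\operatorname{cov}(u_2,v)=e'm_2-\operatorname{var}(v)=0$. For $t\le T-2$, (6) and (11) give

$$\operatorname{cov}(u_{t+1}-u_t,v)=e'm_{t+1}-(e-a)'m_t=F_t(a)+\lambda_{t+1}^N-(1-\pi_t)\lambda_t^N=0.$$

For $t=T-1$ this covariance vanishes by the definition of $m_T$. Hence every $u_t$ is uncorrelated with $v$.

Next, for $2\le s\le T-1$, (12) gives

$$\operatorname{cov}(\varepsilon_s,u_{s+1})=\kappa_{s+1,s}p_s+\Sigma_sa+\sum_{l=2}^{s-1}\pi_l\kappa_{sl}p_s-m_s=0,$$

$$\operatorname{cov}(\varepsilon_s,u_{t+1}-u_t)=\big[\kappa_{t+1,s}-(1-\pi_t)\kappa_{ts}\big]p_s=0,\qquad s<t\le T-1.$$

Hence $u_t$ is uncorrelated with $\varepsilon_2,\dots,\varepsilon_{t-1}$.

*Step 3: initial observations.* Under Assumption 2a, draw $z_1\sim N(0,\Omega_N)$ independently of $(\varepsilon,v)$ and put $c=a'z_1+v$. Then $\Delta y_t+a'z_{t-1}=c+u_t$, which is (1). Step 2 gives (2).

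Under Assumption 2b, draw $\zeta$ independently of $(\varepsilon,v)$ and put

$$\zeta\sim N\Big(0,\ \Omega_N-\frac{\operatorname{var}(v)}{a_0^2}\,ee'\Big),\qquad z_1=\zeta-\frac{v}{a_0}\,e,\qquad c=a'z_1+v=a'\zeta.$$

The covariance matrix of $\zeta$ is positive definite for large $N$ because $h_N^2\operatorname{var}(v)/a_0^2=O(h_N^2/r_N)\to0$. Conditions (1)–(2) hold as before. Condition (3) holds because $c=a'\zeta$ is independent of the increments. Finally, $\operatorname{var}(z_1)=\Omega_N$ and $\operatorname{cov}(z_1,\varepsilon_t)=-e\,m_t'/a_0$, with $m_t/a_0=O(1)$. ∎

**Proof of Theorem 2.** *The bound.* Stack $\Omega_N^{-1/2}z_1$ and the $\Sigma_t^{-1/2}\Delta z_t$ into a vector $X$, which is a one-to-one function of the observations. It is $N(0,I)$ under $P_0$ and $N(0,I+H_N)$ under $P_N$.

By Theorem 1, the diagonal blocks of $H_N$ are zero. The blocks involving $z_1$ are zero under Assumption 2a and $O(h_N)=o(N^{-1/2})$ under Assumption 2b. For $2\le s<t$, block $(t,s)$ of $\sqrt NH_N$ converges to $\tau^L\lambda_s\Sigma_t^{-1/2}p_tp_s'\Sigma_s^{-1/2}$. Since $p_t'\Sigma_t^{-1}p_t=\sigma_t^{-2}$, Lemma 2 applies with

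$$D=\tau^{2L}\sum_{s<t}\frac{\lambda_s^2}{\sigma_s^2\sigma_t^2}=\tau^{2L}\delta.$$

A valid test rejects with probability at most $\alpha+o(1)$ under $P_N$. The Neyman–Pearson lemma now gives (8).

*Attainment.* Consider

$$S=-\sum_{2\le s<t\le T}\frac{\lambda_s}{\sigma_s^2\sigma_t^2}\,\Delta y_s\Delta y_t.$$

The first order condition of (7) is $\sum_s\omega_s\lambda_s=0$, so the coefficients of $S$ sum to zero.

At $a=0$, the moments (4) contain the differences between the products $\Delta y_s\Delta y_t$ indexed by $(s,t)$ and $(s,t-1)$. The moments (5) are the differences between those indexed by $(t+1,t+2)$ and $(t,t+2)$. These differences connect all pairs $s<t$, so they span all combinations whose coefficients sum to zero. Thus $S=w'g(0)$ for some fixed $w$.

Let $E_0$ and $E_N$ denote expectations under $P_0$ and $P_N$. We have $E_Ng(a^N)=0$ and $E_0S=0$. The function $w'g(a)$ is a quadratic form in the increments, with coefficients continuous in $a$. The covariance matrices of the increments under the two laws differ by $O(N^{-1/2})$. Therefore

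$$\sqrt N\,E_0w'g(a^N)=\sqrt N\,(E_0-E_N)\,w'g(a^N)=-\sqrt N\,E_NS+o(1)\to\tau^L\delta.$$

Under $P_0$, the variance of $w'g(a^N)$ tends to $\operatorname{var}(S)=\delta$ and its fourth moment is bounded. The $t$-statistic consequently converges to $N(\tau^L\sqrt\delta,1)$. The one-sided test is valid by Lemma 1 and attains (8). ∎

**Proof of Corollary 1.** Rejecting when $\theta_N\notin CS$ is a valid test of $a=a^N$, and $P_0(1\notin CS)\le\alpha+o(1)$. The first claim follows from (8).

For the second, consider the test that selects $P_N$ when $\hat\theta\le(1+\theta_N)/2$. A wrong selection implies an estimation error of at least $(1-\theta_N)/2$. The sum of the two error probabilities is at least that of the likelihood ratio test with threshold one. By Lemma 2, the latter sum tends to $2\Phi(-\sqrt D/2)$. ∎

**Proof of Theorem 3.** The elements of $g(a)$ are polynomials in $a$ with square integrable coefficients. Hence

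$$\sup_{\mathcal A}|\bar g-\mu|=O_p(N^{-1/2}),\qquad\sup_{\mathcal A}\operatorname{tr}\hat V=O_p(1).$$

Taking $w=\bar g(a)$ shows that $N|\bar g(a)|^2\le\chi^2_{1-\alpha}(\dim g)\operatorname{tr}\hat V(a)$ on $CS_{AR}$. So $|\mu(a)|=O_p(N^{-1/2})$ uniformly on $CS_{AR}$. The same holds at a minimizer $\hat a$ of $|\bar g|$, because $|\bar g(\hat a)|\le|\bar g(a^\circ)|$.

By the definition of the order, uniqueness of the zero and compactness, $|a-a^\circ|^L\le C|\mu(a)|$ on $\mathcal A$. Both claims follow. ∎

**Proof of Theorem 4.** For each design we show that $|a|^L\le C|F(a)|$ on every compact set and that Assumption 3 holds with the same $L$. The zero is then unique and has order $L$. Corollary 1 and Theorem 3 give the exact rate.

**1.** With $b$ as in (10), $a'\Delta z_t=\sum_jb_j\xi_{tj}$. Hence

$$a'\Sigma_ta=\sum_{j=0}^k\nu_{tj}b_j^2,\qquad e'\Sigma_ta=\sum_{j=0}^k\nu_{tj}b_j.$$

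We have $\nu_{t0}=1$, and Pascal's rule gives $\nu_{t+1,j}-\nu_{tj}=\gamma\nu_{t,j-1}$ for $j\ge1$. Substituting in (6) yields (10).

The variance $\nu_{tj}$ is a polynomial in $t$ of exact degree $j$, and $t$ takes $T-3\ge k+1$ values. The matrix $(\nu_{tj})$ thus has full column rank, so

$$|b_j^2+\gamma b_{j+1}|\le C|F(a)|,\qquad j=0,\dots,k.$$

Starting from $b_{k+1}=0$, downward induction gives $|b_j|\le C|F(a)|^{1/2^{k+1-j}}$ on compact sets. As $b$ is an invertible linear function of $a$, we obtain $|a|^{2^{k+1}}\le C|F(a)|$.

For the curve, take $b_0=r$ and $b_{j+1}=-b_j^2/\gamma$ for $j<k$. Only the last term of (10) remains:

$$F_t=\nu_{tk}b_k^2=\nu_{tk}\,\gamma^2(r/\gamma)^{2^{k+1}}.$$

In the coordinates $b$ the tangent is $(1,0,\dots,0)'$. Hence $e'\bar a=1$ and $e'\Sigma_2\bar a=\nu_{20}=1$.

**2.** Here $e'\Sigma_ta=a_0+\sum_{j=1}^k(1+j)^ta_{j+1}$, so

$$F_t(a)=(a_0^2-a_1^2)+\sum_{j=1}^k(1+j)^t\big[Ma_j^2+(j+2a_0)a_{j+1}\big].$$

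The Vandermonde matrix with entries $(1+j)^t$, $j=0,\dots,k$, $t=2,\dots,T-2$, has full column rank. So $a_0^2-a_1^2$ and each bracket are bounded in absolute value by $C|F(a)|$. On compact sets, downward induction gives $|a_j|\le C|F(a)|^{1/2^{k+1-j}}$ for $j\ge1$, and then $|a_0|\le C|F(a)|^{1/2^k}$.

For the curve, take $a_0=a_1=r$ and $a_{j+1}=-Ma_j^2/(j+2r)$ for $1\le j<k$. Then $a_k/r^{2^{k-1}}$ has a non-zero limit and $F_t=(1+k)^tMa_k^2$. The tangent is $\bar a=(1,1,0,\dots,0)'$, for which $e'\Sigma_2\bar a=1$. ∎

**Proof of Theorem 5.** Translate the zero to the origin and call the new argument $d$. All elements of $\mu$ have degree at most two.

**1.** In both cases the means of (5) reduce to a single polynomial $q$. The other elements of $\mu$ are linear in $d$. Let $K$ be their common kernel. The origin is an isolated zero of $q$ on $K$.

If the linear part of $q$ is non-zero on $K$, the implicit function theorem forces $\dim K=1$. Otherwise $q$ is a definite quadratic form on $K$, or $K=\{0\}$. In each case $|d|^2\le C|q(d)|$ for small $d\in K$.

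Decompose a general small $d$ as $d_K+d_\perp$, with $d_K\in K$ and $d_\perp$ orthogonal to $K$. Then $|d_\perp|\le C|\mu(d)|$ and

$$|q(d_K)|\le|q(d)|+C|d_\perp|\le C|\mu(d)|.$$

Hence $|d|^2\le C|\mu(d)|$.

**2.** Suppose that the zero is isolated in $\mathbb C^{k+1}$. Then $k+1$ generic linear combinations of the elements of $\mu$ also have an isolated zero at the origin, since each successive combination lowers the local dimension of the zero set by one.

By Bézout's inequality, the multiplicity of an isolated zero of $n$ polynomials in $n$ variables is at most the product of their degrees, see Fulton (1984, Section 12.3). This multiplicity is the dimension of the local algebra, that is, of the holomorphic germs modulo the polynomials. Call it $\rho\le2^{k+1}$. The $\rho$-th power of the maximal ideal of a local algebra of dimension $\rho$ is zero. Each $d_j^{\rho}$ is therefore a combination of the elements of $\mu$ with holomorphic coefficients, and $|d|^{\rho}\le C|\mu(d)|$ near the origin.

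For $k=0$ an isolated real zero is always isolated in $\mathbb C$. For $k=1$, if the zero is not isolated in $\mathbb C^2$, the greatest common divisor $q$ of the elements of $\mu$ vanishes at the origin. It can be taken real, has degree at most two, and has an isolated real zero there. So $q$ is a definite quadratic form. All elements of $\mu$ are constant multiples of it, and $L=2$.

**3.** We use the theorem of Gwoździewicz (1999), see also Kollár (1999, Theorem 2). If a real polynomial $q$ of degree $m$ in $n$ variables has a strict local minimum $q(0)=0$, then $|d|^{(m-1)^n+1}\le Cq(d)$ near the origin. Applying it to $q=|\mu|^2$, with $m\le4$ and $n=k+1$, gives $2L\le3^{k+1}+1$. ∎

**Proof of Theorem 6.** Write $a=(a_0,b')'$ and $b=(\tilde b',b_k)'$ with $\tilde b\in\mathbb R^n$. Define

$$q_2(b)=q_3(b)=b_k+|b|^2,\qquad q_{3+j}(b)=q_2(b)+\eta G_j(\tilde b),\quad j=1,\dots,J.$$

Write $q_t(b)=l_t'b+b'Q_tb$ for $t=2,\dots,T-2$, and choose $\eta>0$ so small that every $Q_t$ is positive definite. Put $l_{T-1}=0$ and $Q_{T-1}=Q_T=I$.

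Choose a minimizer $\tilde b(r)$ of $|G|$ on the sphere of radius $r$ that is semialgebraic in $r$. Bounded semialgebraic functions have one-sided limits. So $\tilde b(r)/r$ converges to a unit vector $\tilde\psi$, and $G(\tilde b(r))/r^L$ has a non-zero limit. Let $\psi=(\tilde\psi',0)'$ and $d=a_0-\psi'b$. Define $\Sigma_t$ by

$$a'\Sigma_ta=K_td^2+2d\,n_t'b+b'Q_tb,$$

where $n_2=\psi$, $n_{t+1}=n_t+l_t$, $K_2=K_3=K$ and $K_t=K+1$ for $t\ge4$. These matrices are positive definite for large $K$.

The vector $e$ has coordinates $(d,b)=(1,0)$, so $e'\Sigma_ta=K_td+n_t'b$. By (6),

$$F_t(a)=q_t(b)+d\,(K_td+2n_t'b+K_{t+1}-K_t).$$

In particular, $F_3-F_2=d(1+2b_k)$. Near the origin we therefore have

$$|d|+|q_2(b)|+|G(\tilde b)|\le C|F(a)|.$$

Together with $|\tilde b|^L\le C|G(\tilde b)|$ and $|b_k|\le C(|q_2(b)|+|\tilde b|^2)$, this gives $|a|^L\le C|F(a)|$.

For the curve, take $\tilde b=\tilde b(r)$, $d=0$, and the solution $b_k=O(r^2)$ of $q_2(b)=0$. Then

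$$F=(0,0,\eta G(\tilde b(r))')',\qquad\bar a=(1,\psi')',\qquad e'\Sigma_2\bar a=\psi'\psi=1.$$

Assumption 3 thus holds with exponent $L$, and the zero has order $L$. Corollary 1 and Theorem 3 give the exact rate. ∎

## References

Ahn, S.C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. *Journal of Econometrics* **68**, 5–27.

Ahn, S.C. and G.M. Thomas (2023). Likelihood-based inference for dynamic panel data models. *Empirical Economics* **64**.

Alvarez, J. and M. Arellano (2022). Robust likelihood estimation of dynamic panel data models. *Journal of Econometrics* **226**, 21–61.

Andrews, D.W.K., M. Li and Y. Zheng (2026). Robust inference for the regression coefficients in dynamic panel data models. arXiv:2612.20343.

Arellano, M. and S. Bond (1991). Some tests of specification for panel data: Monte Carlo evidence and an application to employment equations. *Review of Economic Studies* **58**, 277–297.

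Arellano, M. and O. Bover (1995). Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* **68**, 29–51.

Blundell, R. and S. Bond (1998). Initial conditions and moment restrictions in dynamic panel data models. *Journal of Econometrics* **87**, 115–143.

Bochnak, J., M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

Bun, M.J.G. and F. Kleibergen (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. *Econometric Theory* **38**, 689–751. arXiv:2105.08346.

Dovonon, P., A.R. Hall and F. Kleibergen (2020). Inference in second-order identified models. *Journal of Econometrics* **218**, 346–372.

Fulton, W. (1984). *Intersection Theory*. Springer.

Gwoździewicz, J. (1999). The Łojasiewicz exponent of an analytic function at an isolated zero. *Commentarii Mathematici Helvetici* **74**, 364–375.

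Hayakawa, K. and T. Yamagata (2026). A covariance structure approach to identification and estimation in short linear panel regressions with dynamics, endogeneity, and interactive fixed effects. arXiv:2612.21272.

Ho, N. and X. Nguyen (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics* **44**, 2726–2755.

Kollár, J. (1999). An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica* **38**, 213–221. arXiv:math/9904161.

Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. *Journal of Econometrics* **173**, 175–188.

Kruiniger, H. (2026). Uniform Quasi ML based inference for the panel AR(1) model. arXiv:2508.20855, version of December 2026.

Rotnitzky, A., D.R. Cox, M. Bottai and J. Robins (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6**, 243–284.

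Sentana, E. (2024). Finite underidentification. *Journal of Econometrics* **240**.

Stock, J.H. and J.H. Wright (2000). GMM with weak identification. *Econometrica* **68**, 1055–1096.
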